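# The Optimal Work of Dimensionality-Varying Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A dimensionality-varying diffusion process saves computation by attenuating components of the signal and then dropping them from the state. We ask how much it can save. Define the *work* of a sampler as the sum of its state dimensions over all steps. For every data distribution, reaching distortion $D$ with variational error $\varepsilon$ takes work at least $R(D)^2/\varepsilon$, where $R$ is Shannon's rate–distortion function. For Gaussian data this is exact up to an additive term independent of $\varepsilon$, and Gaussian data are asymptotically the hardest among data with a given covariance. We then consider arbitrary data with quantization entropy $H$ and dynamic range $e^L$, in any ambient dimension. For large $L\le\sqrt H$, the optimal worst-case work is $\Theta(H^2\log L/\varepsilon)$. If either the change of dimension or the attenuation is removed, it becomes $\Theta(H^2L/\varepsilon)$. The two ingredients together thus improve the dependence on $L$ exponentially, while neither does so alone.

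## 1. Introduction

The dimensionality-varying diffusion process (DVDP) of Zhang et al. [1] generates a sample through a sequence of growing subspaces. It differs from subspace diffusion [3] in that a component is attenuated before it is discarded. Zhang et al. bound the error at a dimensionality turning point by a quantity that vanishes with the attenuation coefficient. They conclude that few steps need to be taken in high dimension.

This accounts for only part of the error. A component that was attenuated quickly must be restored quickly, and this increases the error of the ordinary reverse steps. Once both errors are counted, it is unclear where the turning points belong, how much computation is unavoidable, and whether attenuation helps at all.

In this work, we answer these questions by optimizing over all subspaces, turning points, attenuation coefficients and noise levels. We charge each step the dimension of its state. We measure error by the KL divergence between the true and the simulated reverse chain, which is the gap in the variational bound used for training. Our first result is a law for every data distribution:

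$$\text{work}\times\text{error}\ \ge\ (\text{rate–distortion function})^2 .$$

For Gaussian data, a DVDP that follows reverse water-filling attains this bound with the exact leading constant.

Our main result concerns data that are compressible but need not be close to any low-dimensional subspace. Suppose that $e^H$ codewords approximate the data with mean squared error $1$, and that the total variance is at most $e^L$. A DVDP on random subspaces of doubling dimension then has work independent of the ambient dimension. We prove that its work is of optimal order, and that both of its ingredients are needed (Table 1).

**Table 1. Optimal worst-case work** at distortion $2$ and error $\varepsilon\le1$, for large $L\le\sqrt H$.

| | No attenuation | With attenuation |
|---|---|---|
| Fixed dimension | $\Theta(H^2L/\varepsilon)$ | $\Theta(H^2L/\varepsilon)$ |
| Varying dimension | $\Theta(H^2L/\varepsilon)$ | $\Theta(H^2\log L/\varepsilon)$ |

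## 2. Related Work

**Information-theoretic step bounds.** Reeves and Pfister [4] analyze diffusion sampling through mutual information. Wainwright [5] and Aghapour and Bayraktar [6] bound the number of steps by entropy and rate–distortion quantities. For the data in Table 1, the bounds of [5] give $O(H(L+\log(H/\varepsilon))/\varepsilon)$ steps, each taken in the ambient space. The identity in our Proposition 1 and the geometric grid in Lemma 1 are matrix versions of tools from this literature. Table 1 shows that moving such a sampler into the best fixed subspace still leaves it short of optimal by a factor $L/\log L$.

**Anisotropic schedules.** Pang et al. [7] bound the discretization error of matrix-valued schedules, and Sun et al. [8] optimize schedules by eigenmode for Gaussian data. Theis et al. [9] use reverse water-filling to choose component-wise noise levels in diffusion-based compression, where the objective is the bit rate. We show that water-filling also minimizes work.

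**Reducing the dimension.** Guth et al. [12] accelerate sampling by conditioning across wavelet scales. Karimian et al. [10] determine how many directions a truncated sampler must keep under a power-law spectrum. In their fixed subspace, unequal diffusion rates give the same step bound as equal ones. Guo et al. [11] run diffusion on a fixed random sketch of sparse data. Our Lemma 2 is a moment version of the known principle that a good codebook permits recovery from few random measurements [13, 14]. We know of no earlier lower bound on work over all dimension profiles, and of no matching construction.

**Discussion of other samplers.** Our lower bounds concern the reverse kernels of DDPM [2] and DVDP, and the divergence of the whole chain. The divergence of the final sample alone can be smaller [17]. State-dependent covariances [15] and high-accuracy samplers [16] improve the dependence on $\varepsilon$, and they lie outside our model.

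## 3. Background

Let $X\in\mathbb R^d$ have finite second moment and covariance $\Sigma$. DVDP fixes mutually orthogonal projections $Q_i$. Its state at time $t$ is
$$x_t=\sum_i(\bar\lambda_{i,t}Q_iX+\bar\sigma_{i,t}Q_iZ),$$
where $Z$ is standard Gaussian and the sum runs over the components not yet discarded. Multiplying component $i$ by $\bar\lambda_{i,t}/\bar\sigma_{i,t}^2$ turns the state into
$$Y_S=SX+S^{1/2}Z,\qquad S=\sum_i(\bar\lambda_{i,t}/\bar\sigma_{i,t})^2Q_i. \tag{1}$$
Thus only the signal-to-noise matrix $S$ matters.

For any $S\succeq0$, write $I(S)=I(X;Y_S)$ and $M(S)=\mathbb E\,\mathrm{Cov}(X\mid Y_S)$. We use the following standard facts [18, 19]. The matrix $M(S)$ is nonincreasing in $S$. For $\Delta\succeq0$, the map $t\mapsto M(S+t\Delta)$ is continuous, and
$$I(S+\Delta)-I(S)=\frac12\int_0^1\operatorname{tr}\big(\Delta M(S+t\Delta)\big)\,dt. \tag{2}$$

The rate–distortion function is $R_X(D)=\inf\{I(X;X'):\mathbb E|X-X'|^2\le D\}$. We write $R_\Sigma$ for that of $\mathcal N(0,\Sigma)$. If $\gamma_1\ge\dots\ge\gamma_d$ are the eigenvalues of $\Sigma$ and $0<D<\operatorname{tr}\Sigma$, reverse water-filling [20] gives
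$$R_\Sigma(D)=\frac12\sum_{\gamma_i>\theta}\log\frac{\gamma_i}{\theta},\qquad\text{where }\sum_i\min(\gamma_i,\theta)=D. \tag{3}$$
Let $k_D=\#\{i:\gamma_i>\theta\}$. Logarithms are natural, and $c,C,L_0$ denote positive absolute constants.

## 4. The Work of a Dimensionality-Varying Process

We define work and error in Sec. 4.1 and bound their product from below in Sec. 4.2. We construct optimal schedules in Sec. 4.3 and compare them with subspace diffusion in Sec. 4.4.

### 4.1. Forward and Reverse Processes

We number the steps in the order of generation. A *schedule* is a deterministic sequence $0=S_0\preceq S_1\preceq\dots\preceq S_N$, with increments $\Delta_n=S_n-S_{n-1}$. Read backwards, the forward process is
$$Y_0=0,\qquad Y_n=Y_{n-1}+\Delta_nX+\Delta_n^{1/2}Z_n,$$
with independent standard Gaussians $Z_n$. The sampler replaces $X$ by the denoiser $\hat x_n(y)=\mathbb E[X\mid Y_n=y]$:
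$$\hat Y_0=0,\qquad \hat Y_n=\hat Y_{n-1}+\Delta_n\hat x_{n-1}(\hat Y_{n-1})+\Delta_n^{1/2}Z_n. \tag{4}$$
It outputs $\hat x_N(\hat Y_N)$. In the coordinates (1), this is the reverse kernel of [1] with the covariance of the forward posterior.

**Notation list.**

- $k_n=\operatorname{rank}S_n$ is the dimension of the state $Y_n$.
- $I_n=I(S_n)$, $M_n=M(S_n)$ and $V_n=\mathrm{Cov}(X\mid Y_n)$.
- The *work* is $W=\sum_{n=1}^Nk_n$. It excludes the single final decoding.
- The *error* is $\mathcal E=\mathrm{KL}(\mathrm{Law}(Y_{1:N})\,\|\,\mathrm{Law}(\hat Y_{1:N}))$.
- The *distortion* is $\operatorname{tr}M_N$.
- $W_X(D,\varepsilon)$ is the least work of a schedule with distortion at most $D$ and error at most $\varepsilon$.

For such a schedule, the law of $\hat x_N(Y_N)$ is within Wasserstein distance $\sqrt D$ of the data. Its KL divergence from the output law is at most $\varepsilon$.

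Our lower bounds hold for all schedules, including noncommuting ones. Our upper bounds use only *DVDP schedules*, meaning those of the form (1) with fixed $Q_i$. Their components enter with attenuation coefficient zero, so upsampling is exact.

A turning point with a positive coefficient, as in [1], is a step (4) with the denoiser replaced by zero. So is initialization from pure noise. Charging these steps at most doubles the work, since each is followed by an ordinary step of the same dimension.

### 4.2. Error Analysis

Let $\varphi(x)=\frac12(x-\log(1+x))$. For $\Delta,A\succeq0$, let $\Phi(\Delta,A)$ be the sum of $\varphi$ over the eigenvalues of $\Delta A$.

**Proposition 1.** *We have $\mathcal E=\sum_ne_n$, where*
$$e_n=\tfrac12\operatorname{tr}(\Delta_nM_{n-1})-(I_n-I_{n-1})\ \ge\ \mathbb E\,\Phi(\Delta_n,V_{n-1})\ \ge\ \Phi(\Delta_n,M_{n-1}). \tag{5}$$
*Using another predictor $f$ at step $n$ adds exactly $\frac12\mathbb E|\Delta_n^{1/2}(f-\hat x_{n-1})(Y_{n-1})|^2$ to $e_n$.*

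In particular, all our lower bounds also hold for learned denoisers. Proposition 1 leads to the following law (see Appendix A.1 for both proofs).

**Theorem 1 (Work–Error Law).** *Every schedule satisfies $W\mathcal E\ge I_N^2$. Hence, for every $X$,*
$$W_X(D,\varepsilon)\ge R_X(D)^2/\varepsilon .$$

### 4.3. Optimal Schedules

**Data with a given covariance.** Equality in Theorem 1 requires every coordinate of every step to carry the same amount of information. This suggests lowering the water level in (3) geometrically, and adding each principal component when the level reaches its variance (see Appendix A.2 for the proof).

**Theorem 2 (Water-Filling Schedule).** *Let $X$ have covariance $\Sigma$, let $0<D<\operatorname{tr}\Sigma$ and $\varepsilon>0$, and put $R=R_\Sigma(D)$. A DVDP schedule gives*
$$W_X(D,\varepsilon)\le R^2/\varepsilon+R+2k_D .$$
*For Gaussian $X$, therefore, $0\le W_X(D,\varepsilon)-R^2/\varepsilon\le R+2k_D$.*

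It follows that the supremum of $\varepsilon W_X(D,\varepsilon)$ over all data with covariance $\Sigma$ tends to exactly $R_\Sigma(D)^2$ as $\varepsilon\to0$.

The framework of [1] allows any deterministic reverse covariance. For Gaussian data, tuning it removes the error entirely. The next result shows that tuning does not change the worst-case order when $1\le\varepsilon\le R/16$ (see Appendix A.3).

**Proposition 2.** *Let $X$ have law $\frac12\delta_0+\frac12\mathcal N(0,2\Sigma)$, and allow each $Z_n$ in (4) an arbitrary deterministic covariance. With $R=R_\Sigma(D)$, distortion at most $D$ and error at most $\varepsilon$ still require*
$$W\ge \frac{R^2}{4(\varepsilon+\log2)}-R .$$

**Data with a given entropy.** The covariance does not detect nonlinear structure, so $R_\Sigma$ can be far larger than $R_X$. Let $\mathcal C(H,L)$ be the class of random vectors $X$, in any dimension, such that

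- $\mathbb E\,\mathrm{dist}(X,\mathcal B)^2\le1$ for some codebook $\mathcal B$ of at most $e^H$ points, and
- $\operatorname{tr}\Sigma\le e^L$.

The quantization error $1$ only fixes the unit of length.

**Theorem 3 (Optimal Work).** *Let $0<\varepsilon\le1$.*

*(i) If $H\ge1$ and $L\ge2$, then for every $X\in\mathcal C(H,L)$ a DVDP schedule gives*
$$W_X(2,\varepsilon)\le C\,H(H\log L+L)/\varepsilon .$$

*(ii) If $L_0\le L\le H$, then some $X\in\mathcal C(H,L)$ has*
$$W_X(2,\varepsilon)\ge c\,H^2\log L/\varepsilon .$$

*Thus the worst-case work is $\Theta(H^2\log L/\varepsilon)$ for $L_0\le L\le H$.*

The schedule in (i) uses nested random subspaces whose dimension doubles from about $H/L$ to about $H$. After $k$ random directions have been generated, the remaining variance is $e^{O(H/k)}$. The next $k$ directions therefore need to cross a log signal-to-noise range of only $O(H/k)$. Each of the $O(\log L)$ stages then costs the same (see Appendix A.4).

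For (ii), we mix about $\log L$ Gaussians. They have comparable entropy, but they trade dimension against dynamic range in different ways, and one schedule must serve them all (see Appendices A.5 and A.6).

### 4.4. Comparison with Subspace Diffusion

Call a schedule *fixed-dimensional* if $k_1=\dots=k_N$. This covers ordinary and anisotropic diffusion in any linear latent space. Call it a *subspace schedule* if $S_n=s_nP_n$, with nondecreasing scalars $s_n$ and nested orthogonal projections $P_n$. This is subspace diffusion [3] with arbitrary subspaces, turning points and noise levels.

**Theorem 4 (Both Ingredients Are Needed).** *Let $L_0\le L\le\sqrt H$ and $0<\varepsilon\le1$, and require distortion at most $2$ and error at most $\varepsilon$.*

*(i) Every $X\in\mathcal C(H,L)$ admits a fixed-dimensional subspace schedule with $W\le CH^2L/\varepsilon$.*

*(ii) For some $X\in\mathcal C(H,L)$, every fixed-dimensional schedule and every subspace schedule has $W\ge cH^2L/\varepsilon$.*

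Without attenuation, a new direction enters at the current signal-to-noise ratio. For the data in (ii), each late entry incurs an error that smaller steps cannot reduce. Most directions must therefore be present almost from the start (see Appendix A.7). Together with Theorem 3, this establishes the advantage over subspace diffusion proposed in [1], with all errors counted, and determines its worst-case size.

## 5. Examples

**Power-law spectra.** Let $X$ be Gaussian with $\gamma_i=i^{-\alpha}$, and take the water level $\theta=k^{-\alpha}$ with $k\le d$. Then $R_\Sigma(D)=\frac\alpha2(k\log k-\log k!)$. For fixed $\alpha,\varepsilon>0$, Theorem 2 gives
$$W_X(D,\varepsilon)=(1+o(1))\frac{\alpha^2k^2}{4\varepsilon}\qquad(k\to\infty).$$
Component $i$ enters at a step proportional to $\log i$, up to rounding. The dimension therefore quadruples at equal intervals, which agrees with the equally spaced turning points chosen in [1].

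**Finite datasets.** Let $X$ be uniform on $n\ge4$ points at mutual distances at least $4$, with $\operatorname{tr}\Sigma\le e^L$ and $2\le L\le\log n$. An estimate with mean squared error $2$ identifies the point with probability at least $1/2$. Fano's inequality then gives $R_X(2)\ge\frac12\log(n/4)$. So for every such dataset, in every dimension,
$$\frac{\log^2(n/4)}{4\varepsilon}\le W_X(2,\varepsilon)\le C\,\frac{\log^2n\,\log L}{\varepsilon}.$$

## 6. Conclusion

The work of dimensionality-varying diffusion is governed by the square of the description length of the data. For a given covariance, the sharp constant comes from reverse water-filling. For a given quantization entropy, the dynamic range contributes an unavoidable factor $\log L$, and this factor grows to $L$ without attenuation or without a change of dimension. The upper bounds assume exact denoisers, including a nonlinear final decoder. They do not address the cost of learning these functions.

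# Appendix

## A. Proofs and Derivations

The function $\Phi$ is nondecreasing in each argument, because the eigenvalues of $\Delta A$ are. It is convex in $A$, because $\log\det$ is concave. We also use
$$\varphi(x)\ge\tfrac14\log^2(1+x),\qquad \varphi(ax)\ge a^2\varphi(x)\qquad(x\ge0,\ 0\le a\le1). \tag{A1}$$
These follow from $e^y-1-y\ge y^2/2$ for $y\ge0$, and from $\varphi(ax)=\frac{a^2}2\int_0^x\frac{t\,dt}{1+at}$.

### A.1. Proofs of Proposition 1 and Theorem 1

As a function of $x$, the likelihood of $Y_{1:n}$ given $X=x$ is proportional to $\exp(x\cdot Y_n-\frac12x^\top S_nx)$. Hence $Y_n$ is sufficient for $X$, and $(Y_n)$ is a Markov chain.

Work on the range of $\Delta_n$ and put $\xi=\Delta_n^{-1/2}(Y_n-Y_{n-1})=\Delta_n^{1/2}X+Z_n$. A sampler with predictor $f$ draws $\xi$ from $\nu=\mathcal N(\Delta_n^{1/2}f(Y_{n-1}),\mathrm{Id})$. By the chain rule, step $n$ contributes
$$\mathbb E\,\mathrm{KL}(P_{\xi|Y_{n-1}}\|\nu)=\mathbb E\,\mathrm{KL}(P_{\xi|X}\|\nu)-I(X;\xi\mid Y_{n-1})=\tfrac12\mathbb E|\Delta_n^{1/2}(X-f)|^2-(I_n-I_{n-1}).$$
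Orthogonality of conditional expectation gives the formula for $e_n$ and the last claim of the proposition.

Gaussians maximize entropy for a given covariance, so $I_n-I_{n-1}\le\frac12\mathbb E\log\det(\mathrm{Id}+\Delta_nV_{n-1})$. This is the first inequality in (5). Jensen's inequality gives the second.

For Theorem 1, list the nonzero eigenvalues $x$ of all the matrices $\Delta_nM_{n-1}$. There are at most $W$ of them. The entropy bound, Jensen, Cauchy–Schwarz and (A1) give
$$2I_N\le\sum_x\log(1+x)\le\Big(W\sum_x\log^2(1+x)\Big)^{1/2}\le2\sqrt{W\mathcal E}.$$
Finally, $I_N\ge I(X;\hat x_N(Y_N))\ge R_X(D)$. ∎

### A.2. Proof of Theorem 2

Discard the zero eigenvalues of $\Sigma$. Let $u_i$ be orthonormal eigenvectors and set
$$\tau_i=-\log\gamma_i,\qquad S(t)=\sum_i(e^t-e^{\tau_i})_+u_iu_i^\top,\qquad \mu_i(t)=u_i^\top M(S(t))u_i .$$
Each $\mu_i$ is continuous and nonincreasing on $\mathbb R$. Comparison with the best linear estimator gives $\mu_i(t)\le g_i(t):=\min(\gamma_i,e^{-t})$.

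Put $T^*=-\log\theta$, so that $\sum_ig_i(T^*)=D$. By continuity there is $T\in(\tau_1,T^*]$ with $\sum_i\mu_i(T)=D$.

**The grid.** Let $h=\log(1+2\varepsilon/R)$, and let $U$ be uniform on $[0,h]$. Evaluate $S$ at $\tau_1$, at the points of $U+h\mathbb Z$ in $(\tau_1,T)$, and at $T$. The resulting schedule has distortion $D$.

If $\tau_i<T$, component $i$ is present in at most $(T-\tau_i)/h+2$ steps. Since $1/\log(1+x)\le1/x+1/2$,
$$W\le2R/h+2k_D\le R^2/\varepsilon+R+2k_D .$$

**The error.** Let $[t]$ be the last point of $U+h\mathbb Z$ not exceeding $t$. By (2) and (5),
$$\mathcal E=\frac12\sum_{\tau_i<T}\int_{\tau_i}^Te^t\big(\mu_i([t])-\mu_i(t)\big)\,dt .$$
For each $t$, the lag $t-[t]$ is uniform on $[0,h]$. For a fixed lag $r$, a change of variables gives
$$\begin{aligned}\int_{\tau_i}^Te^t\big(\mu_i(t-r)-\mu_i(t)\big)dt&=(e^r-1)\int_{\tau_i}^Te^t\mu_i\,dt+e^r\int_{\tau_i-r}^{\tau_i}e^t\mu_i\,dt-e^r\int_{T-r}^Te^t\mu_i\,dt\\&\le(e^r-1)\big[(T-\tau_i)+1-e^T\mu_i(T)\big].\end{aligned}$$
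In the three integrals we used $\mu_i\le e^{-t}$, $\mu_i\le\gamma_i$ and $\mu_i\ge\mu_i(T)$, respectively.

Let $k(t)=\#\{i:\tau_i<t\}$. Since $\mu_i\le g_i$ for every $i$,
$$\sum_{\tau_i<T}\big(1-e^T\mu_i(T)\big)\le e^T\Big(\sum_ig_i(T)-D\Big)=\int_T^{T^*}k(t)e^{T-t}dt\le\int_T^{T^*}k(t)\,dt .$$
Also $\sum_{\tau_i<T}(T-\tau_i)=\int_{\tau_1}^Tk(t)\,dt$. The brackets therefore sum to at most $\int_{\tau_1}^{T^*}k(t)\,dt=2R$. Hence
$$\mathbb E_U\,\mathcal E\le\frac Rh\int_0^h(e^r-1)\,dr\le\frac R2(e^h-1)=\varepsilon,$$
and some value of $U$ gives $\mathcal E\le\varepsilon$. The lower bound for Gaussian data is Theorem 1. ∎

### A.3. Proof of Proposition 2

Let $A_n$ be the posterior covariance of $\mathcal N(0,2\Sigma)$ under the schedule, and let $I_N'$ be its final mutual information. Conditioning on the mixture label gives $M_n\succeq A_n/2$ and $I_N\le\log2+I_N'/2$. Thus $\operatorname{tr}A_N\le2D$, and so $I_N'\ge R_{2\Sigma}(2D)=R$.

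Among Gaussian kernels with deterministic covariance, the cross-entropy of $\xi$ is minimized by the conditional mean and the covariance $\mathrm{Id}+\Delta_n^{1/2}M_{n-1}\Delta_n^{1/2}$. Therefore
$$\varepsilon\ge\tfrac12\sum_n\log\det(\mathrm{Id}+\Delta_nM_{n-1})-I_N .$$

Write the nonzero eigenvalues of the matrices $\Delta_nA_{n-1}$ as $e^y-1$, and pad the list of $y$'s with zeros to length $W$. Then $\sum y=2I_N'\ge2R$. By convexity,
$$\varepsilon+\log2\ge\sum_y\Big(\frac12\log\frac{1+e^y}2-\frac y4\Big)=\frac12\sum_y\log\cosh\frac y2\ge\frac W2\log\cosh\frac RW\ge\frac{R^2}{4(W+R)} .$$
The last step uses $\log\cosh z\ge z^2/(2+2z)$, which follows from $\tanh t\ge t/(1+t)$. ∎

### A.4. Proofs of Theorems 3(i) and 4(i)

**Lemma 1.** *Let $0<h\le1$ and $\Lambda\ge1$. One can pass from $S$ to $S+\Delta$ along the segment between them in at most $C\log(1+\Lambda)/h$ steps, with total error at most*
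$$h\Big(I(S+\Delta)-I(S)+\frac{\operatorname{tr}(\Delta M(S))}{2\Lambda}\Big).$$

*Proof.* Use the points $S+t_n\Delta$, where
$$N=\Big\lceil\frac{\log(1+\Lambda)}{\log(1+h)}\Big\rceil,\qquad t_n=\frac{(1+h)^n-1}{(1+h)^N-1}.$$
The increments $\delta_n=t_n-t_{n-1}$ satisfy $\delta_1\le h/\Lambda$ and $\delta_{n+1}=(1+h)\delta_n$. The function $f(t)=\operatorname{tr}(\Delta M(S+t\Delta))$ is nonnegative and nonincreasing. Hence
$$\sum_n\delta_nf(t_{n-1})\le\frac h\Lambda f(0)+(1+h)\int_0^1f(t)\,dt .$$
Now apply (2) and (5). ∎

**Lemma 2.** *Let $X\in\mathcal C(H,L)$, let $G$ be an independent $k\times d$ standard Gaussian matrix, and let $p$ be an integer with $2\le p<k/2$. Then*
$$\mathbb E_G\operatorname{tr}M(8G^\top G)\le\frac98\cdot\frac{k+1}{k-2p}\,e^{H/p}.$$

*Proof.* The matrix $8G^\top G$ corresponds to the observation $y=GX+Z/\sqrt8$. Estimate $X$ by the codeword $\hat w\in\mathcal B$ that minimizes $|y-Gw|$.

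Fix $X=x$, and let $w_*$ be a codeword nearest to $x$. Put $a_w=|x-w|^2+1/8$. Then $|y-Gw|^2=a_w\chi_w$, where each $\chi_w$ has the $\chi^2_k$ law. Consequently
$$|x-\hat w|^2\le a_{\hat w}\le a_{w_*}\chi_{w_*}\max_w\chi_w^{-1}.$$
We have $\mathbb E\chi_w^2\le(k+1)^2$ and $\mathbb E\chi_w^{-p}=\prod_{i=1}^p(k-2i)^{-1}\le(k-2p)^{-p}$. Cauchy–Schwarz and $p\ge2$ give
$$\mathbb E\big[\chi_{w_*}\max_w\chi_w^{-1}\big]\le(k+1)\Big(\sum_w\mathbb E\chi_w^{-p}\Big)^{1/p}\le\frac{k+1}{k-2p}e^{H/p}.$$
Average over $x$, using $\mathbb Ea_{w_*}\le9/8$. ∎

**The schedule.** Let $\kappa_1$ be the least power of two that is at least $\max(8,H/L)$, and let $\kappa_j=2^{j-1}\kappa_1$. Let $J$ be the first index with $\kappa_J\ge\min(d,512H)$, and put $r_j=\min(\kappa_j,d)$ and $r_0=0$. Then $J\le C\log L$ and $\sum_{j\le J}\kappa_j\le2048H$.

Draw a $d\times d$ standard Gaussian matrix $G$. Let $G_j$ consist of its first $r_j$ rows, and let $P_j$ project onto their span. Put $P_0=0$, $Q_j=P_j-P_{j-1}$ and $s=3200d$. Stage $j$ passes from $sP_{j-1}$ to $sP_j$ by Lemma 1, with
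$$\Lambda_1=e^L,\qquad\Lambda_j=3e^{8H/\kappa_j}\quad(j\ge2).$$
This is a DVDP schedule. We choose $h$ below.

**The error.** Since $\mathbb E\|G\|\le2\sqrt d$ [21, Theorem 7.3.1], the event $\Omega=\{\|G\|\le20\sqrt d\}$ has probability at least $9/10$. On $\Omega$ we have $sP_j\succeq8G_j^\top G_j$, and hence $M(sP_j)\preceq M_j':=M(8G_j^\top G_j)$. Here $M_0'=\Sigma$. By Lemma 1, on $\Omega$,
$$\mathcal E\le h\,\Xi,\qquad\Xi:=I(sP_J)+\sum_{j=1}^J\frac{\operatorname{tr}(sQ_jM_{j-1}')}{2\Lambda_j}.$$

We have $\mathbb E\operatorname{tr}M_{j-1}'\le\Lambda_j$. For $j=1$ this is the variance assumption. For $j\ge2$ it is Lemma 2 with $k=\kappa_{j-1}$ and $p=k/4$. Rotation invariance gives
$$\mathbb E[Q_j\mid G_{j-1}]=\frac{r_j-r_{j-1}}{d-r_{j-1}}(\mathrm{Id}-P_{j-1})\preceq\frac{r_j}d\,\mathrm{Id}.$$
So the $j$-th summand of $\Xi$ has mean at most $1600r_j$.

Conditioning on the nearest codeword $w_*(X)$ gives $I(sP_J)\le H+\frac s2\mathbb E_X|P_J(X-w_*)|^2$. This has mean at most $H+1600r_J$. Thus $\mathbb E\,\Xi\le C_1H$ for an absolute constant $C_1\ge1$. Set $h=\varepsilon/(10C_1H)$. Then $h\Xi\le\varepsilon$ with probability at least $9/10$.

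**The distortion.** If $r_J=d$, the distortion is at most $d/s<2$. Otherwise $r_J=\kappa_J\ge512H$, and Lemma 2 with $p=\kappa_J/32$ gives
$$\mathbb E\operatorname{tr}M_J'\le\tfrac98\cdot\tfrac{513}{512}\cdot\tfrac{16}{15}\,e^{1/16}<\tfrac43 .$$
Hence $\operatorname{tr}M_J'\le2$ with probability at least $1/3$. The three failure probabilities sum to at most $\frac1{10}+\frac1{10}+\frac23<1$. So some $G$ gives distortion at most $2$ and error at most $\varepsilon$.

**The work.** By Lemma 1,
$$W\le\frac Ch\Big(\kappa_1L+\sum_{j=2}^J\kappa_j\Big(1+\frac H{\kappa_j}\Big)\Big)\le\frac{CH}\varepsilon(L+H\log L).$$
This proves Theorem 3(i).

For Theorem 4(i), pass from $0$ to $sP_J$ in a single stage with $\Lambda=e^L$. The same estimates bound the error and the distortion. The work is at most $Cr_JL/h\le CH^2L/\varepsilon$. ∎

### A.5. Two Lemmas on Gaussian Components

Let $P$ be an orthogonal projection of rank $m$, and let $\gamma>0$. For a given schedule, define operators on the range of $P$ by
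$$K_n=\mathrm{Id}+\gamma PS_nP,\qquad A_n=\gamma K_n^{-1}. \tag{A2}$$
Extended by zero, $A_n$ is the posterior covariance of any Gaussian with covariance $\gamma P$.

**Lemma 3.** *(a) If $\mathcal E\le1$ and $M_{n-1}\succeq A_{n-1}/q$ for some $q\ge1$, then $K_n\preceq5qK_{n-1}$.*

*(b) For $0\le a<N$,*
$$\sum_{n>a}\Phi(\Delta_n,A_{n-1})\ge\frac{(\log\det K_N-\log\det K_a)^2}{4m(N-a)} .$$

*Proof.* The nonzero eigenvalues $x$ of $\Delta_nA_{n-1}$ are those of $K_{n-1}^{-1}K_n-\mathrm{Id}$. In (a), inequality (5) gives $\varphi(x/q)\le1<\varphi(4)$, so $1+x\le5q$. In (b), there are at most $m(N-a)$ such eigenvalues, and the numbers $\log(1+x)$ sum to $\log\det K_N-\log\det K_a$. Apply (A1) and Cauchy–Schwarz. ∎

**Lemma 4.** *If $v=\gamma m\ge1$, then $\mathcal N(0,\gamma P)$ can be rounded to a codebook of log-size at most $m(\log v+4)$, with a rounding error of mean zero and mean square at most $1/4$.*

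*Proof.* Let $a=\lceil4\sqrt v\rceil$. Round each standardized coordinate to the nearest point of $a^{-1}\mathbb Z\cap[-a,a]$. This grid is symmetric and has $2a^2+1\le51v\le e^4v$ points. The mean squared error per standardized coordinate is at most $1/(4a^2)+\mathbb EZ^4/a^2\le4/a^2$. The total is at most $4v/a^2\le1/4$. ∎

### A.6. Proof of Theorem 3(ii)

**The data.** Let $J$ be the largest integer with $16\cdot4^J\le L$. It is as large as we wish once $L_0$ is large. For $1\le j\le J$, put
$$d_j=2^{j+1}\Big\lfloor\frac H{16\cdot4^J}\Big\rfloor,\qquad\ell_j=2^{2J-j},\qquad\gamma_j=\frac{e^{\ell_j}}{d_j},\qquad\rho_j=64^j\sqrt{2J\gamma_1}.$$
The product $\eta=d_j\ell_j$ does not depend on $j$ and lies in $[H/16,H/8]$. Also $\ell_j\ge2^J$ and $\gamma_j\le\gamma_1$.

Let $d=d_J$, and let $\Pi_j$ project onto the first $d_j$ coordinates. Take independent variables $b$ uniform on $\{1,\dots,J\}$, $\omega$ uniform on $\{\pm1\}^d$, and $\zeta\sim\mathcal N(0,\mathrm{Id})$. Define
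$$X=\rho_b\,\omega+\sqrt{\gamma_b}\,\Pi_b\zeta .$$
The first term makes the label $b$ partly visible in every direction.

Encode $b$ and $\omega$ exactly, and round the second term by Lemma 4. The codebook has log-size at most
$$\log J+d\log2+\max_jd_j(\ell_j+4)\le3\eta\le H.$$
Moreover $\mathbb E|X|^2\le(J\cdot8192^J+1)e^{\ell_1}\le e^{11J+L/32}\le e^L$. So $X\in\mathcal C(H,L)$.

Fix a schedule with distortion at most $2$ and error at most $\varepsilon$. Define $K_n^j$ and $A_n^j$ by (A2) for $(\gamma_j,\Pi_j)$, and put $\pi_n^j=\mathbb P(b=j\mid Y_n)$. Conditioning on $(b,\omega)$, the law of total covariance gives
$$V_n\succeq\sum_j\pi_n^jA_n^j,\qquad M_n\succeq A_n^j/J . \tag{A3}$$

Let $n_0$ be the first index with $\|S_{n_0}\|\ge1/\gamma_1$. It exists, since otherwise $\operatorname{tr}M_N\ge e^{\ell_1}/(2J)>2$. We have $K^j_{n_0-1}\preceq2\,\mathrm{Id}$, so Lemma 3(a) gives $K_{n_0}^j\preceq10J\,\mathrm{Id}$ for every $j$.

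**Step 1: the label is visible.** We claim that
$$\mathbb P(\pi_n^j>1/32)\ge\frac1{32J}\qquad\text{for all }n\ge n_0\text{ and all }j. \tag{A4}$$
Let $u$ be a unit top eigenvector of $S_n$, with eigenvalue $s\ge1/\gamma_1$. Then
$$T:=u\cdot Y_n/s=\rho_b\,(u\cdot\omega)+\sigma_bZ,$$
where $\sigma_j^2=\gamma_j|\Pi_ju|^2+1/s\le2\gamma_1$, and $Z$ is a standard normal variable independent of $(b,\omega)$.

The event $E=\{|Z|\le8\sqrt J\}$ fails with probability at most $1/(64J)$. On $E$ we have $|\sigma_bZ|\le\rho_1/8$.

Since $\mathbb E(u\cdot\omega)^2=1$ and $\mathbb E(u\cdot\omega)^4\le3$, the Paley–Zygmund and Markov inequalities give
$$\mathbb P(1/2\le|u\cdot\omega|\le4)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18 .$$
Let $F_j=\{\rho_j/4\le|T|\le5\rho_j\}$. It follows that
$$\mathbb P(F_j\cap\{b=j\})\ge\frac1J\cdot\frac18\cdot\frac{63}{64}\ge\frac3{32J}.$$

On $F_j\cap E$ we have $\rho_b|u\cdot\omega|\in[\rho_j/8,6\rho_j]$. For each $\omega$, at most one value of $b$ satisfies this, since $48<64$. Hence $\mathbb P(F_j)\le2/J$. As $F_j$ is determined by $Y_n$,
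$$\frac3{32J}\le\mathbb E[\pi_n^j\mathbf 1_{F_j}]\le\frac1{32}\cdot\frac2J+\mathbb P(\pi_n^j>1/32).$$
This proves (A4).

**Step 2: the errors of the components add.** At most $32$ of the weights $\pi_{n-1}^j$ exceed $1/32$. For each such $j$, (A1) and (A3) give $\Phi(\Delta_n,V_{n-1})\ge32^{-2}\Phi(\Delta_n,A^j_{n-1})$. Sum over these $j$ and take expectations. By (5) and (A4),
$$e_n\ge\frac{32^{-4}}J\sum_j\Phi(\Delta_n,A_{n-1}^j)\qquad(n>n_0). \tag{A5}$$

**Step 3: each component needs many steps at its own dimension.** Let $N_j=\#\{n:k_n>d_j/2\}$. Let $a_j$ be the larger of $n_0$ and the last index $n$ with $k_n\le d_j/2$. Then $N-a_j\le N_j$.

At least $d_j/2$ eigenvalues of $K_{a_j}^j$ are at most $10J$. This was shown above if $a_j=n_0$. Otherwise it follows from $\operatorname{rank}S_{a_j}\le d_j/2$.

By (A3) and the distortion bound, $\operatorname{tr}\big((K_N^j)^{-1}\big)\le2Jd_je^{-\ell_j}$. So at most $d_j/4$ eigenvalues of $K_N^j$ are below $e^{\ell_j}/(8J)$.

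The ordered eigenvalues of $K_n^j$ are nondecreasing in $n$. At least $d_j/4$ of them therefore grow from at most $10J$ to at least $e^{\ell_j}/(8J)$. For large $J$, this gives
$$\log\det K_N^j-\log\det K_{a_j}^j\ge\frac{d_j}4\big(\ell_j-\log(80J^2)\big)\ge\frac\eta8 .$$
In particular $a_j<N$, and Lemma 3(b) yields
$$\sum_{n>n_0}\Phi(\Delta_n,A_{n-1}^j)\ge\frac{\eta^2}{256\,d_jN_j}. \tag{A6}$$

**Step 4: summation.** Since the $d_j$ double,
$$\sum_jd_jN_j=\sum_n\ \sum_{j:\,d_j<2k_n}d_j\le4W.$$
Combining (A5), (A6) and Cauchy–Schwarz,
$$\varepsilon\ge\frac{c\,\eta^2}J\sum_j\frac1{d_jN_j}\ge\frac{c\,\eta^2J}{4W}.$$
As $\eta\ge H/16$ and $J\ge c\log L$, the result follows. ∎

### A.7. Proof of Theorem 4(ii)

**The data.** Put $\ell=\lfloor L/50\rfloor$, $m=\lfloor H/(10\ell)\rfloor$, $d=m\ell$ and $\gamma=e^\ell/m$. For large $L_0$ we have $\ell\ge8$ and $H/20\le d\le H/10$. Since $H\ge L^2$, also $d\ge125\ell^2$.

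Split the coordinates into $\ell$ blocks of size $m$, with projections $\Pi_1,\dots,\Pi_\ell$. Let $b$ be a uniform block index, and let $\zeta,\zeta',\zeta''$ be standard Gaussian, all independent. Define
$$X=\sqrt\gamma\,\Pi_1\zeta+\sqrt\gamma\,\Pi_b\zeta'+\sqrt{8/d}\;\zeta''.$$
Encode $b$ and round the three terms separately by Lemma 4. The mean squared error is at most $3/4$. The log-size is at most
$$\log\ell+2m(\ell+4)+d(\log8+4)\le10d\le H.$$
Also $\operatorname{tr}\Sigma=2e^\ell+8\le e^L$. So $X\in\mathcal C(H,L)$. Fix a schedule with distortion at most $2$ and error at most $\varepsilon$.

**The final dimension is large.** Conditioning on the first two terms gives $M_N\succeq(\frac d8\mathrm{Id}+S_N)^{-1}$. Hence $2\ge8(d-k_N)/d$, that is, $k_N\ge3d/4$.

**There are many steps.** Define $K_n$ and $A_n$ by (A2) for $(\gamma,\Pi_1)$. Conditioning on the last two terms gives $M_n\succeq A_n$. Thus $\operatorname{tr}K_N^{-1}\le2me^{-\ell}$, and the AM–GM inequality gives $\log\det K_N\ge m(\ell-\log2)$.

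In particular, there is a first index $n_0$ with $\|S_{n_0}\|\ge1/\gamma$. Lemma 3(a) gives $K_{n_0}\preceq10\,\mathrm{Id}$, so
$$\log\det K_N-\log\det K_{n_0}\ge m(\ell-\log20)\ge d/2 .$$
By Lemma 3(b) and (5),
$$N-n_0\ge\frac{d^2}{16m\varepsilon}=\frac{d\ell}{16\varepsilon}.$$

**These steps have large dimension.** For a fixed-dimensional schedule, $k_{n_0}=k_N\ge3d/4$.

Now consider a subspace schedule and a step $n>n_0$, so that $s_n\ge s_{n-1}\ge1/\gamma$. Condition on $b$ and on the first and third terms of $X$. Since $S_{n-1}\preceq s_{n-1}\mathrm{Id}$,
$$M_{n-1}\succeq\frac1\ell\sum_{j=1}^\ell\frac{\Pi_j}{\gamma^{-1}+s_{n-1}}\succeq\frac{\mathrm{Id}}{2\ell s_n}.$$
Moreover $\Delta_n\succeq s_n(P_n-P_{n-1})$. By (5) and (A1),
$$e_n\ge(k_n-k_{n-1})\,\varphi\Big(\frac1{2\ell}\Big)\ge\frac{k_n-k_{n-1}}{24\ell^2}.$$
Summing over $n>n_0$ gives $k_N-k_{n_0}\le24\ell^2\le d/4$. Hence $k_{n_0}\ge d/2$.

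In both cases,
$$W\ge k_{n_0}(N-n_0)\ge\frac{d^2\ell}{32\varepsilon}\ge\frac{cH^2L}\varepsilon .\qquad∎$$
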